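# Saturation in Dueling Reinforcement Learning Is Governed by the Isoperimetry of the Optimal Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning from Bradley–Terry–Luce (BTL) trajectory comparisons carry a factor exponential in the range $B$ of the return, which is typically the horizon $H$. In dueling bandits this factor can be removed from the leading term, because near-optimal actions have nearly equal rewards. Under random transitions that argument fails, since two rollouts of the optimal policy itself may be far apart.

We determine what takes its place. Let $\chi$ be the inverse Cheeger constant of the optimal policy's return, smoothed by logistic noise and truncated at the statistical resolution. Given a bound on $\chi$, our algorithm has regret $\chi\cdot\mathrm{poly}(B,\log T)\sqrt{dT\log N}$ for general model classes of dimension $d$ and covering number $N$, with unknown transitions and adversarial contexts. Nothing is assumed about the return distributions of other policies, and there is no exponential burn-in. A lower bound shows that the dependence on $\chi$, $T$ and $\log N$ is optimal for every return distribution and every $T$.

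As a consequence, regret is polynomial in $H$ when episodes terminate at random, when transition probabilities are bounded below, or when no single random event has a large effect on the return. In general the cost of saturation is at most exponential in the mixing time of the optimal policy, and this cannot be improved.

## 1 Introduction

In dueling reinforcement learning (Novoseller et al., 2020; Pacchiano et al., 2021), a learner runs two policies in a Markov decision process (MDP) and is told only which trajectory is preferred. This is the standard model of learning from human feedback in tasks with many steps. Under the BTL model,

$$\mathbb P(\tau\succ\tau')=\sigma\big(r^*(\tau)-r^*(\tau')\big),\qquad \sigma(v)=\frac1{1+e^{-v}},$$

where $r^*(\tau)\in[0,B]$ is the unobserved return of trajectory $\tau$.

The sigmoid is flat far from zero. Comparing two very different trajectories therefore reveals their order but almost nothing about the size of the difference. This is called *saturation*. Existing guarantees on the return pay for it with a power of $\kappa=1/\sigma'(B)\asymp e^B$ (Pacchiano et al., 2021; Wang et al., 2023; Wu and Sun, 2024; Pavlovic et al., 2026). If each of $H$ steps earns a reward in $[0,1]$, then $B=H$, and these guarantees are vacuous until the number of episodes is exponential in the horizon.

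For $H=1$, Zhang et al. (2026) moved $\kappa$ out of the leading term for general reward classes. They observe that the reward gap between two actions is at most their two-arm regret, so a learner with small regret makes unsaturated comparisons.

Random transitions break this observation: two rollouts of an optimal policy can have returns $B$ apart. The learner cannot ignore such pairs, because choosing between lotteries requires the sizes of the prizes as well as their order. This raises the question:

> *Which property of an MDP determines the cost of saturation, and when is that cost polynomial in the horizon?*

We show that the answer can be read from one real random variable, the return $X$ of an optimal policy. Let $W(u)=\mathbb E\,\sigma(u-X)$ be the probability that a sure return $u$ beats that policy. The cost of saturation is

$$\chi=\sup_u\frac{W(u)(1-W(u))}{W'(u)},$$

up to a truncation that depends on $T$. It equals $1$ for a deterministic return. It is exponentially large only when a long, nearly empty interval separates two parts of the distribution of $X$.

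Our contributions are the following.

1. We give an algorithm whose two-arm regret is $\chi\sqrt T$ times a polynomial in $B$ and in standard complexity measures (Theorem 5.2). Suboptimal policies may have arbitrary return distributions, and mistakes may be irreversible.
2. For every distribution of $X$ and every $T$, we prove a lower bound with the same dependence on $\chi$, $T$ and the size of the model class (Theorem 5.3).
3. We show that $\chi$ is polynomial in $H$ for several broad families of stochastic MDPs, and is $O(He^{4t_{\rm mix}})$ when the optimal policy mixes in $t_{\rm mix}$ steps (Proposition 5.4). To our knowledge, these are the first reward-regret bounds for stochastic MDPs with BTL trajectory feedback that are polynomial in the range of the return.

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The notation $\tilde O$ hides logarithmic factors. The total mass of a measure $\mu$ is $|\mu|$. Total variation is $\mathrm{TV}$, and the squared Hellinger distance is $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}^2\le\mathsf h^2\le\mathrm{KL}$.

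## 2 Related Work

**Saturation in bandits.** In logistic bandits, the curvature at the optimal action replaces $\kappa$ in the leading term (Abeille et al., 2021). Analogous results for dueling bandits are due to Di et al. (2025) for linear rewards, and to Zhang et al. (2026) and Ben Yahmed et al. (2026) for general classes. All of them keep an additive term polynomial in $\kappa$. Chen et al. (2025) obtain sample complexity polynomial in $B$ for one-step problems with i.i.d. prompts. In these works the learner selects the objects that are compared, whereas here it selects only their distributions.

**Preference-based reinforcement learning.** Guarantees that depend on the worst-case slope of the link are known for tabular, linear, kernel and general models (Pacchiano et al., 2021; Wang et al., 2023; Zhan et al., 2024; Wu and Sun, 2024; Pavlovic et al., 2026). Chen et al. (2022) measure regret in preference probability, which is a different objective. Xu et al. (2020) and Wang et al. (2023) use lotteries to show that noiseless comparisons need not identify the best policy. Our lower bound is a quantitative form of that idea.

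**General function approximation.** Our algorithm is an instance of the Estimation-to-Decisions scheme of Foster et al. (2021). The analysis uses information ratios (Russo and Van Roy, 2016) and decoupling (Zhang, 2022). The role of connectivity in BTL estimation is familiar from comparison graphs (Shah et al., 2016). What is new here is the index $\chi$, the information-ratio bound in terms of it, and the resulting upper and lower bounds.

## 3 Preliminaries

We consider episodic MDPs with horizon $H$. The state and action spaces are finite, but their sizes do not enter the general bounds. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, and its initial state $x=s_1$ is the *context*. The learner uses a finite set $\Pi$ of policies, for example all deterministic Markov policies or all deterministic history-dependent ones.

A *model* $M=(P,r)$ consists of transition kernels $P=(P_h)$ and a return function $r$ from trajectories to $[0,B]$, where $B\ge1$. The return need not be additive. We write $P^\pi$ for the law of the trajectory under $\pi$, and $V_M(x,\pi)$ for its expected return. For a pair $z=(\tau,\tau')$, let $\Delta_r(z)=r(\tau)-r(\tau')$.

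**Assumption 3.1.** The true model $M^*=(P^*,r^*)$ belongs to a known class $\mathcal M$.

**Example 3.2.** The *tabular class* contains all MDPs with $S$ states, $A$ actions and $r(\tau)=\sum_hr_h(s_h,a_h)$, where $r_h\in[0,1]$. Here $B=H$, and $\Pi$ is the set of deterministic Markov policies.

There are $T\ge2$ rounds. In round $t$, an adversary who knows the past chooses $x_t$. The learner chooses $\pi_t,\pi_t'\in\Pi$, which generate independent trajectories $\tau_t,\tau'_t$ from $x_t$. It observes $y_t=(\tau_t,\tau_t',o_t)$, where $o_t\sim\mathrm{Ber}(\sigma(\Delta_{r^*}(\tau_t,\tau'_t)))$.

We write $M(\cdot\mid x,\pi,\pi')$ for the law of this observation under $M$, and $\mathsf h_{x,\pi,\pi'}(M,M')$ for the Hellinger distance between two such laws. The two-arm regret is

$$\mathrm{Regret}(T)=\sum_{t=1}^TR_{M^*}(x_t,\pi_t,\pi'_t),\qquad R_M(x,\pi,\pi')=2\max_{\pi^*\in\Pi}V_M(x,\pi^*)-V_M(x,\pi)-V_M(x,\pi').$$

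**Definition 3.3 (Saturation index).** Let $X$ be a bounded random variable with law $\mu$, and let $\varepsilon\ge0$. Define

$$W(u)=\mathbb E\,\sigma(u-X),\qquad \chi_\varepsilon(\mu)=\max\Big\{1,\ \sup_{u\in\mathbb R}\frac{W(u)(1-W(u))}{W'(u)+\varepsilon}\Big\}.$$

The function $W$ is the distribution function of $X$ plus independent logistic noise. The Cheeger constant of that distribution is $\inf W'/\min\{W,1-W\}$ (Bobkov and Houdré, 1997), so $\chi_0$ is its reciprocal up to a factor of two. The parameter $\varepsilon$ discounts events too rare to matter in $T$ rounds. The index is nonincreasing in $\varepsilon$, and it changes by at most a constant factor when $\varepsilon$ does.

## 4 Methodology

Algorithm 1 predicts the next observation, and then chooses a distribution over duels that trades regret against the error of that prediction.

For prediction it uses a *cover*. This is a finite set $\mathcal C$ of models such that each $M\in\mathcal M$ has some $\tilde M\in\mathcal C$ with

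$$M(y\mid x,\pi,\pi')\le e^{1/T}\tilde M(y\mid x,\pi,\pi')\quad\text{for all }y,x,\pi,\pi'.$$

For decisions it uses parameters $K\ge1$ and $\varepsilon>0$. Let $\mathcal M_K(x)$ be the set of models in $\mathcal M$ that have, at context $x$, an optimal policy whose return law $\mu$ satisfies $\chi_\varepsilon(\mu)\le K$.

> **Algorithm 1: Saturation-Insensitive Dueling RL (SI-DRL)**
>
> **Input:** class $\mathcal M$, cover $\mathcal C$, parameters $K,\varepsilon,\gamma$.
>
> For $t=1,\dots,T$:
>
> 1. Observe $x_t$.
> 2. Let $\hat M_t$ be the mixture of the observation laws of the models $\tilde M\in\mathcal C$, with weights proportional to $\prod_{s<t}\tilde M(y_s\mid x_s,\pi_s,\pi'_s)$.
> 3. Choose a distribution $q_t$ on $\Pi\times\Pi$ that minimizes
> $$\sup_{M\in\mathcal M_K(x_t)}\mathbb E_{(\pi,\pi')\sim q}\big[R_M(x_t,\pi,\pi')-\gamma\,\mathsf h^2_{x_t,\pi,\pi'}(M,\hat M_t)\big].\tag{4.1}$$
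> 4. Draw $(\pi_t,\pi'_t)\sim q_t$, run both policies and observe $y_t$.

Two features matter for the analysis. Each model is tested only on its own optimal policy. Also, $q_t$ is a joint distribution, so the two policies can be correlated.

## 5 Main Results

Section 5.1 defines the complexity measures. Section 5.2 states the upper and lower bounds, and Section 5.3 evaluates the saturation index.

### 5.1 Covering Number and Dimensions

**Covering number.** Let $N$ be the smallest size of a cover. For a finite class, $N\le|\mathcal M|$.

**Reward dimension.** Let $\mathcal R$ be the set of return functions in $\mathcal M$. For a measure $Q$ on pairs of trajectories with a fixed context, define the leverage

$$\ell_Q(z)=\sup_{r,r'\in\mathcal R}\frac{(\Delta_r(z)-\Delta_{r'}(z))^2}{\int(\Delta_r-\Delta_{r'})^2\,dQ+1/T}.$$

Let $d_R\ge1$ be the smallest upper bound on $\int\ell_Q\,dQ$ over all contexts and all $Q$ with $|Q|\le1$. This is a distributional version of the generalized eluder dimension of Agarwal et al. (2023).

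**Transition dimension.** Fix a context. Let $(P,\pi)$, $(P',\pi')$ and $(P'',\pi'')$ be i.i.d. from a finitely supported law on pairs of a transition model from $\mathcal M$ and a policy. Let $d_P$ be the smallest number such that, for all such contexts and laws,

$$\big(\mathbb E\,\mathrm{TV}(P^\pi,P'^{\pi})\big)^2\le d_P\big(\mathbb E\,\mathsf h^2(P^{\pi''},P'^{\pi''})+1/T\big).$$

Neither dimension involves the link function. The following standard estimates are proved in Appendix D.

**Proposition 5.1.**

1. If the returns are linear in $k$ trajectory features, then $d_R\le k$. If $\{\Delta_r\}$ has eluder dimension at most $k\ge1$ at scale $T^{-1/2}$, then $d_R\lesssim k\log^2(BT)$.
2. If the transitions are known, then $d_P=0$. In general $d_P\le4H^2C_{\rm cov}$, where $C_{\rm cov}=\sup_{P,x,h}\sum_{s,a}\max_\pi P^\pi(s_h=s,a_h=a)$ is the coverability of Xie et al. (2023).
3. The tabular class has $d_R\le HSA$, $d_P\le4H^2SA$ and $\log N\lesssim HS^2A\log(HST)$.

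### 5.2 Regret Bounds

**Theorem 5.2.** For $\delta\in(0,1)$, put

$$\beta=\log(eN)+2\log(2/\delta),\qquad\varepsilon=\sqrt{\beta/T},\qquad\Gamma=B^6\sqrt{d_R+d_P}\,\log^{3/2}T.$$

Suppose that at every context, $M^*$ has an optimal policy whose return law $\mu$ satisfies $\chi_\varepsilon(\mu)\le K$. Run Algorithm 1 with a cover of size $N$ and $\gamma=K\Gamma/\varepsilon$. Then, with probability at least $1-\delta$,

$$\mathrm{Regret}(T)\lesssim K\,\Gamma\sqrt{\beta T}.$$

The next theorem shows that the factor $\chi_\varepsilon$ is necessary, whatever the return law is.

**Theorem 5.3.** Let $\mu$ be any finitely supported law on $[0,B]$, let $1\le n\le T$, and put $\varepsilon=\sqrt{n/T}$. There is a class of $2^n$ models with two actions, known transitions, $d_R=1$ and returns in $[0,B+3]$ that has the following properties.

1. Every optimal return law is obtained from $\mu$ by reweighting its atoms by factors in $[1/2,3/2]$ and moving them by at most $3$. Its index is $\asymp\chi_\varepsilon(\mu)$.
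2. Every algorithm has, on some model in the class,
$$\mathbb E\,\mathrm{Regret}(T)\gtrsim\chi_\varepsilon(\mu)\sqrt{nT}/B.$$

For this class and constant $\delta$, Theorem 5.2 gives $\tilde O(B^6\chi_\varepsilon(\mu)\sqrt{nT})$. The two bounds therefore agree up to $\mathrm{poly}(B,\log T)$ for every $\mu$, $n$ and $T$, while $\chi_\varepsilon(\mu)$ itself ranges from $1$ to order $e^{B/2}$.

### 5.3 When Saturation Has Polynomial Cost

Fix a context and a deterministic Markov policy. Its *mixing time* $t_{\rm mix}$ is the smallest $m\ge1$ such that

$$\mathrm{TV}\big(\mathbb P(s_{h+m}\in\cdot\mid s_h=s),\ \mathbb P(s_{h+m}\in\cdot\mid s_h=s')\big)\le1/4$$

for all $h\le H-m$ and all states $s,s'$ that the policy visits at step $h$ with positive probability. The chain need not be reversible or time-homogeneous.

**Proposition 5.4.** Let $\mu$ be the return law of a policy at a fixed context.

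1. *(Bounded influence.)* Suppose the return is a function of $n$ independent random variables, and changing one of them changes it by at most $\Lambda$. Then $\chi_0(\mu)\le1+\frac n2e^{\Lambda/2}$. In particular, $\chi_0=1$ for a deterministic return, and $\chi_0\le1+\frac12e^{B/2}$ always.

In the remaining items, the policy is deterministic and Markov, and the return is a sum of per-step rewards in $[0,1]$.

2. *(Random termination.)* If each transition leads with probability at least $\theta$ to an absorbing state with zero reward, then $\chi_0(\mu)\le8/\theta$.
3. *(Smoothed transitions.)* If all transition probabilities under the policy are at least $\theta$, then $\chi_0(\mu)\le1+H/\theta$.
4. *(Mixing.)* $\chi_0(\mu)\le1+2He^{4t_{\rm mix}}$.

Item 2 covers discounting implemented by random stopping. Item 3 applies to any tabular MDP once its transitions are mixed with a little uniform noise. To use Theorem 5.2, each condition is needed for one optimal policy only.

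**Corollary 5.5.** In the tabular class, Algorithm 1 has regret $\tilde O(KH^{7.5}S^{1.5}A\sqrt T)$, where $K$ is any bound from Proposition 5.4 that holds for an optimal policy at every context. In particular, over tabular MDPs with an optimal policy of mixing time at most $m$, the minimax regret is at most

$$e^{4m}\,\mathrm{poly}(H,S,A,\log T)\sqrt T.$$

For $5\le m\le H$, $S\ge6$ and $A\ge2$, it is $\gtrsim\min\{T,e^{m/2}\sqrt T\}/m$.

For $H=1$ we may take $K=1$. Compared with Zhang et al. (2026), the bound then has a larger power of $B$ but no additive exponential term.

The algorithm receives $K$, just as earlier algorithms receive $\kappa$. Some such knowledge is necessary.

**Proposition 5.6.** For $B\ge3$ there is a class with one context, two actions, known transitions, $d_R=1$ and returns in $[0,B+1]$ with the following property. Let $R\ge e^B$. If an algorithm has expected regret at most $R$ whenever the optimal return is deterministic, then on some other model its expected regret is at least $cTe^B/(B^2R)-R$, where $c>0$ is universal.

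For $R=\mathrm{poly}(B)\sqrt T$ and large $B$, this is $e^B\sqrt T/\mathrm{poly}(B)$, although $\chi_0\lesssim e^{B/2}$. So no single algorithm attains Theorem 5.2 for all $K$ at once.

## 6 Proof Overview

**Intuition.** Comparisons between trajectories of similar return are informative. They show that the error $f=r-r'$ between two candidate return functions is nearly constant within each unit window of returns. If the return distribution has no bottleneck, neighboring windows overlap, so these constants agree. Large differences can then be measured as sums of small ones, although no direct comparison could measure them.

**Key Technique I: An isoperimetric inequality for reward errors.** We use soft windows, weighting a trajectory by $\sigma'(u-r(\tau))$. The window at level $u$ has mass exactly $W'(u)$. A change in the mean error at that level affects the expected return with weight about $W(u)(1-W(u))$. The ratio of these two quantities is $\chi$.

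Lemma B.1 makes this precise. If two models nearly agree on comparisons of trajectories, they nearly agree on a hypothetical comparison of *expected* returns. Each model prefers its own optimal policy, so their two value gaps have opposite signs. The interval between the gaps thus contains zero, where the link is steepest. This is the form that the two-arm localization of Zhang et al. (2026) takes in an MDP.

**Key Technique II: Coupled posterior sampling.** By minimax duality, it suffices to bound Bayesian regret by information for every prior. We draw both policies from the prior law of the optimal policy. All couplings of the two draws have the same regret, so we may use the most informative one.

The difficulty is that a policy can be optimal under a rare model and far from optimal under all the others. A duel with a typical policy then tests that one model and teaches nothing about similar ones. We therefore group policies by how often they reach each level of the prior-mean return, and pair them within groups. A tie under the prior mean is always informative (Lemma E.1), and there are only $O(B\log T)$ groups. Lemma B.2 carries this out.

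## 7 Conclusion

Up to polynomial factors, the cost of BTL saturation in reinforcement learning is the inverse Cheeger constant of the smoothed optimal return. A long horizon or a wide spread of returns does not by itself make this cost exponential. That requires a bottleneck in the distribution of the optimal return.

**Limitations.** Algorithm 1 is not computationally efficient in general, and we have not optimized the factor $B^6$. The lower bound is a worst case over classes with a given optimal return law. A particular class can be easier, for instance when other policies produce returns inside the bottleneck.

## Appendix A: Additional Notations

Since $\sigma'(v)=1/(4\cosh^2(v/2))$, the functions $\log\sigma$ and $\log\sigma'$ are $1$-Lipschitz, and

$$\tfrac14e^{-|v|}\le\sigma'(v)\le e^{-|v|},\qquad\sigma(-|v|)\le2\sigma'(v),\qquad\sigma'(a)\sigma'(b)\le\sigma'(a-b).\tag{A.1}$$

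We also use

$$|\sigma(a)-\sigma(b)|=2\sinh\big(\tfrac{|a-b|}2\big)\sqrt{\sigma'(a)\sigma'(b)}\le\tfrac12e^{|a-b|/2}\big(\sigma'(a)+\sigma'(b)\big).\tag{A.2}$$

The middle inequality of (A.1) implies

$$|W(u)-\mathbb P(X\le u)|\le2W'(u).\tag{A.3}$$

The Fisher distance and the divergence between two logits are

$$\varrho(a,b)=\Big|\int_a^b\sqrt{\sigma'(v)}\,dv\Big|,\qquad\mathrm{kl}(a,b)=\mathrm{KL}\big(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b))\big)=\int_a^b(b-v)\sigma'(v)\,dv.\tag{A.4}$$

Lemma E.1 collects the properties of $\varrho$ that we need.

## Appendix B: Proof of Main Results

### B.1 Proof of Theorem 5.2

The first lemma passes from comparisons of trajectories to comparisons of values.

**Lemma B.1.** Let $r,r'$ be return functions, let $\mu,\mu'$ be laws on trajectories, and let $\eta>0$. Suppose that the law of $r$ under $\mu$ and the law of $r'$ under $\mu'$ both have $\chi_\eta\le K$. Suppose also that there are measures $\tilde\mu\le\mu$ and $\tilde\mu'\le\mu'$, each of mass at least $1-\eta$, with

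$$\int\varrho(\Delta_r,\Delta_{r'})^2\,d(\tilde\mu+\tilde\mu')^{\otimes2}\le\eta^2.$$

Then $D=\mathbb E_\mu r-\mathbb E_{\mu'}r$ and $D'=\mathbb E_\mu r'-\mathbb E_{\mu'}r'$ satisfy $\varrho(D,D')\lesssim KB^3\eta$.

Now fix a context $x$ and omit it from the notation. Fix a finitely supported prior $p$ on $\mathcal M_K(x)$. For each $M=(P_M,r_M)$ in its support, choose an optimal policy $\pi_M$ whose return law has $\chi_\varepsilon\le K$, and write $\Delta_M=\Delta_{r_M}$. Let $M_1,M_2$ be independent draws from $p$. Define

$$I(\pi,\pi')=\mathbb E\,\mathsf h^2_{\pi,\pi'}(M_1,M_2),\qquad I^*=\max_q\mathbb E_{(M,M')\sim q}I(\pi_M,\pi_{M'}),\qquad J=\sqrt{I^*+\varepsilon^2},$$

where $q$ ranges over the couplings of $p$ with itself. Note that $J^2\ge\varepsilon^2\ge1/T$. Let $\bar P^\pi=\mathbb EP_{M_1}^\pi$ be the prior-mean trajectory law of a fixed policy $\pi$, and put $\nu_M=\bar P^{\pi_M}$.

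The second lemma controls the disagreement between two models on trajectories of their own optimal policies.

**Lemma B.2.** There are measures $\tilde\nu_1\le\nu_{M_1}$ and $\tilde\nu_2\le\nu_{M_2}$, depending on $(M_1,M_2)$, such that

$$\zeta=(1-|\tilde\nu_1|)+(1-|\tilde\nu_2|)+\Big(\int\varrho(\Delta_{M_1},\Delta_{M_2})^2\,d(\tilde\nu_1+\tilde\nu_2)^{\otimes2}\Big)^{1/2}$$

satisfies $\mathbb E\zeta\lesssim B^2\sqrt{d_R}\,(\log T)^{3/2}J$.

**The information ratio.** Define

$$G_1=V_{M_1}(\pi_{M_1})-V_{M_1}(\pi_{M_2}),\qquad G_2=V_{M_2}(\pi_{M_2})-V_{M_2}(\pi_{M_1}).$$

Both lie in $[0,B]$. Put $\mu_j=P_{M_j}^{\pi_{M_j}}$ and

$$U=\sum_{j=1}^2\Big[\mathrm{TV}(\mu_j,\nu_{M_j})+\mathrm{TV}\big(P_{M_1}^{\pi_{M_j}},P_{M_2}^{\pi_{M_j}}\big)\Big].$$

Convexity of total variation, the definition of $d_P$ and data processing give $\mathbb EU\le4\sqrt{d_P}\,J$.

Apply Lemma B.1 to $r_{M_1},r_{M_2}$ and $\mu_1,\mu_2$, with the pointwise minima $\tilde\mu_j=\min\{\mu_j,\tilde\nu_j\}$ and $\eta=\varepsilon+U+\zeta$. Its hypotheses hold because $\chi_\eta\le\chi_\varepsilon$ and

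$$1-|\tilde\mu_j|\le\mathrm{TV}(\mu_j,\nu_{M_j})+1-|\tilde\nu_j|.$$

The resulting gaps satisfy $|D-G_1|+|D'+G_2|\le BU$. Since $-G_2\le0\le G_1$, Lemma E.1(b) with $v=0$ gives

$$G_1+G_2\le4B\,\varrho(G_1,-G_2)\le4B\big(\varrho(D,D')+BU/2\big)\lesssim KB^4\eta.$$

Taking expectations, we obtain a universal constant $C_0$ such that

$$\mathbb E[G_1+G_2]\le C_0K\Gamma J.\tag{B.1}$$

**The value of (4.1).** Draw $(\pi,\pi')$ from a coupling that attains $I^*$, independently of $M\sim p$. Each policy has the law of $\pi_{M_2}$, so $\mathbb ER_M(\pi,\pi')=\mathbb E[G_1+G_2]$. For any prediction $\hat M$, the triangle inequality gives $I^*\le4\,\mathbb E\,\mathsf h^2_{\pi,\pi'}(M,\hat M)$. Therefore

$$\mathbb E\big[R_M(\pi,\pi')-\gamma\mathsf h^2_{\pi,\pi'}(M,\hat M)\big]\le C_0K\Gamma J-\frac\gamma4J^2+\frac\gamma4\varepsilon^2\le\Big(C_0^2+\frac14\Big)K\Gamma\varepsilon.$$

This holds for every finitely supported prior. The payoff is bounded and bilinear, and the distributions on $\Pi^2$ form a compact simplex. By the minimax theorem, the minimum of (4.1) is $\lesssim K\Gamma\varepsilon$.

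**Summing over rounds.** Let $E_t=\mathbb E_{q_t}\mathsf h^2_{x_t,\pi,\pi'}(M^*,\hat M_t)$. Let $L_t$ be the ratio of the probabilities that $\hat M_t$ and $M^*$ assign to $y_t$. Given the past and $x_t$, we have $\mathbb E\sqrt{L_t}=1-E_t/2\le e^{-E_t/2}$. Hence $\prod_t\sqrt{L_t}\,e^{E_t/2}$ has expectation at most one.

The mixture probabilities telescope, so the cover property gives $\prod_tL_t\ge1/(eN)$. By Markov's inequality, $\sum_tE_t\le\beta$ with probability at least $1-\delta/2$. Since $M^*\in\mathcal M_K(x_t)$, on this event

$$\sum_t\mathbb E_{q_t}R_{M^*}(x_t,\pi,\pi')\lesssim\gamma\beta+TK\Gamma\varepsilon=2K\Gamma\sqrt{\beta T}.$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ the regret exceeds the left side by at most $O(B\sqrt{T\log(2/\delta)})$. This proves the theorem. ∎

### B.2 Proof of Theorem 5.3

There are $n$ contexts, presented cyclically, and the models are indexed by $s\in\{-1,1\}^n$. In context $i$, the first action $a\in\{1,2\}$ leads to a terminal state $(i,a,y)$ with $y\sim\mu_a$. Write $\chi=\chi_\varepsilon(\mu)$.

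**Case $\chi\ge4$.** Let $u$ attain the supremum in Definition 3.3. Let $Y\sim\mu$, $\varphi(y)=\mathbf 1[y>u]$ and $v=\mathrm{Var}\,\varphi(Y)$. By (A.3),

$$v\ge W(u)(1-W(u))-2W'(u)\ge\tfrac\chi2\big(W'(u)+\varepsilon\big).$$

Set

$$\mu_1=\mu,\qquad\mu_2(y)=\Big(1-\frac{\varphi(y)-\mathbb E\varphi(Y)}{2B}\Big)\mu(y),\qquad b=\frac{\mathrm{Cov}(\varphi(Y),Y)}{2B}\in[0,1].$$

For a small universal $c\in(0,1)$, let $\lambda=c\varepsilon/(W'(u)+\varepsilon)$ and

$$r_s(i,a,y)=1+y+b\,\mathbf 1[a=2]+s_i\lambda\varphi(y).$$

The bonus $b$ cancels the difference between the means of $\mu_1$ and $\mu_2$. So the value of action 1 minus that of action 2 is $s_ig$, where $g=\lambda v/(2B)\ge c\varepsilon\chi/(4B)$.

Flipping $s_i$ changes the law of a label only in context $i$, and only if the two outcomes $y,y'$ lie on opposite sides of $u$. In that event the two logits differ by $2\lambda$, and both are within $2$ of $y-y'$. Moreover,

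$$\sigma'(y-y')\le e^{-|y-u|-|y'-u|}\le16\,\sigma'(u-y)\,\sigma'(u-y').$$

By (A.4) and the independence of the outcomes, the divergence in one round is $\lesssim\lambda^2W'(u)^2\le c^2\varepsilon^2$.

**Case $\chi<4$.** Take $\mu_1=\mu_2=\mu$ and $r_s(i,a,y)=1+y+s_ic\varepsilon\mathbf 1[a=1]$. The gap is $g=c\varepsilon\ge c\varepsilon\chi/(4B)$, and the divergence in one round is again $\lesssim c^2\varepsilon^2$.

**Both cases.** Each context appears at most $2T/n=2/\varepsilon^2$ times. For small $c$, the chain rule and Pinsker's inequality show that flipping $s_i$ changes the law of the whole interaction by at most $1/2$ in total variation. For uniformly random $s$, the first policy is therefore suboptimal with probability at least $1/4$ in every round. The expected regret is at least $Tg/4\gtrsim\chi\sqrt{nT}/B$.

Within a context, any two return functions differ by a multiple of one fixed function, so $d_R=1$. The return laws are the stated perturbations of $\mu$. These change each of $W$, $1-W$ and $W'$ by a factor of at most $2e^3$, so they change $\chi_\varepsilon$ by at most a constant factor. ∎

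### B.3 Proofs of Corollary 5.5 and Proposition 5.6

*Proof of Corollary 5.5.* The upper bounds follow from Theorem 5.2 and Propositions 5.1 and 5.4.

For the lower bound, apply Theorem 5.3 with $n=1$, $B=m-4$ and $\mu$ uniform on $\{0,B\}$. Taking $u=B/2$ gives $\chi_\varepsilon(\mu)\ge1/(4e^{-B/2}+4\varepsilon)$. Let each of the four outcome states pay its return in equal parts over steps $2,\dots,m$, and then move to a common absorbing state with zero reward. This is a tabular MDP with six states and $t_{\rm mix}\le m$. ∎

*Proof of Proposition 5.6.* For $\lambda\in[-1,1]$, let action 1 have return $1$. Let action 2 have return $B+\lambda$ with probability $1/B$, and return $0$ otherwise. The gap is $|\lambda|/B$, and the optimal return is deterministic when $\lambda<0$.

Take $\lambda=c'e^B/(BR)$ for a small universal $c'$. Under $-\lambda$, the expected number of rounds that use action 2 is at most $BR/\lambda$. By (A.4), each such round contributes $\lesssim\lambda^2e^{-B}$ to the divergence between the models $-\lambda$ and $\lambda$. Other rounds contribute nothing.

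The total divergence is $\lesssim c'$, so the total variation is at most $1/2$. The expected regrets under the two models therefore sum to at least $T\lambda/(2B)$, and the one under $-\lambda$ is at most $R$. ∎

## Appendix C: Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

Since $\varrho\le4$, we may assume $\eta\le1/(32BK)$. Put $f=r-r'$, so that $|f|\le B$, and let $W(u)=\mathbb E_\mu\sigma(u-r)$. Define the window at level $u$, its mean error and its mean deviation by

$$\mu_u(\tau)=\frac{\sigma'(u-r(\tau))\,\mu(\tau)}{W'(u)},\qquad g(u)=\mathbb E_{\mu_u}f,\qquad m(u)=\mathbb E_{\mu_u}|f-g(u)|\le B.$$

**Step 1: the error is nearly constant in each window.** Let $\phi(u)=\min_c\int\sigma'(u-r)|f-c|\,d\mu$. Then $W'(u)m(u)\le2\phi(u)$.

Let $\lambda$ be the measure $\sigma'(u-r)\tilde\mu$, and let $c$ be the mean of $f$ under its normalization, with $c=0$ if $\lambda=0$. By Cauchy–Schwarz, (A.1) and Lemma E.1(b),

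$$\Big(\int|f-c|\,d\lambda\Big)^2\le\frac12\int(\Delta_r-\Delta_{r'})^2\,d\lambda^{\otimes2}\le\frac12\int\sigma'(\Delta_r)(\Delta_r-\Delta_{r'})^2\,d\tilde\mu^{\otimes2}\le2B^2\eta^2.$$

The remaining measure $\mu-\tilde\mu$ contributes at most $B\eta/2$ to $\phi(u)$. Hence $\phi(u)\le2B\eta$ for all $u$.

For $u<0$, (A.1) gives $\sigma'(u-r)\le4e^u\sigma'(-r)$, so $\phi(u)\le4e^u\phi(0)$. The case $u>B$ is symmetric. Thus

$$W'(u)m(u)\le16B\eta\,e^{-\mathrm{dist}(u,[0,B])}.\tag{C.1}$$

On $[0,B]$ we use the hypothesis $W(1-W)\le K(W'+\eta)$. Outside $[0,B]$, (A.3) gives $W(1-W)\le2W'$. With (C.1) and $m\le B$, we obtain

$$\int_{\mathbb R}W(1-W)\,m\,du\lesssim KB^2\eta.\tag{C.2}$$

**Step 2: the window at the mean is heavy.** Let $u_0=\mathbb E_\mu r$. The variable $u_0-r$ has mean zero and is at most $B$, so it exceeds $-1$ with probability at least $1/(B+1)$. Hence $W(u_0)\ge\sigma(-1)/(2B)\ge1/(8B)$. In the same way, $1-W(u_0)\ge1/(8B)$. The bound on the index now gives

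$$W'(u_0)\ge\frac1{16BK}-\eta\ge\frac1{32BK}.\tag{C.3}$$

**Step 3: chaining the windows.** Differentiating gives $g'(u)=\mathrm{Cov}_{\mu_u}\big(f,(\log\sigma')'(u-r)\big)$, so $|g'|\le m$. Also $\mathbb E_\mu f=\int gW'\,du$, because $\sigma'$ integrates to one. Integration by parts gives

$$g(u_0)-\mathbb E_\mu f=\int_{-\infty}^{u_0}Wg'\,du-\int_{u_0}^\infty(1-W)g'\,du.$$

By Step 2 and the monotonicity of $W$, each of the weights $W$ and $1-W$ is at most $8B\,W(1-W)$ on its range of integration. So (C.2) bounds the absolute value of this expression by $O(KB^3\eta)$. By (C.1) and (C.3), $m(u_0)\lesssim KB^2\eta$. Therefore

$$\mathbb E_{\mu_{u_0}}|f-\mathbb E_\mu f|\lesssim KB^3\eta.\tag{C.4}$$

The same argument applies to $(\mu',r')$. It proves (C.3) and (C.4) for the window $\mu'_{u_0'}\propto\sigma'(u'_0-r')\mu'$ at $u_0'=\mathbb E_{\mu'}r'$.

**Step 4: comparing the two central windows.** Draw $(\tau,\tau')$ from $\mu_{u_0}\otimes\mu'_{u'_0}$ and put

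$$a=r(\tau)-u_0,\quad a'=r'(\tau')-u_0',\quad\xi=f(\tau)-\mathbb E_\mu f,\quad\xi'=f(\tau')-\mathbb E_{\mu'}f.$$

Substitution gives

$$\Delta_r(\tau,\tau')=D-\xi'+(a-a'),\qquad\Delta_{r'}(\tau,\tau')=D'-\xi+(a-a').$$

By Lemma E.1(a),

$$\varrho(D,D')\le\frac{|\xi|+|\xi'|}2+\min\Big\{4,\ e^{|a-a'|/2}\varrho(\Delta_r,\Delta_{r'})\Big\}.$$

Take expectations. The first term contributes $O(KB^3\eta)$ by (C.4).

For the second term, split each window into the part that comes from $\tilde\mu$ or $\tilde\mu'$ and a remainder. By (C.3), each remainder has mass at most $32BK\eta$, so the remainders contribute $O(BK\eta)$.

The product of the two main parts has density at most $(32BK)^2e^{-|a|-|a'|}$ with respect to $\tilde\mu\otimes\tilde\mu'$. Under this product, the integral of $e^{|a-a'|}\varrho(\Delta_r,\Delta_{r'})^2$ is at most $(32BK\eta)^2$. By Cauchy–Schwarz, this part also contributes $O(BK\eta)$. ∎

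### C.2 Proof of Lemma B.2

Let $\bar r=\mathbb Er_{M_1}$, $\bar\Delta=\Delta_{\bar r}$ and $f_M=r_M-\bar r$. For a pair of trajectories $z$, let $\iota(z)=\mathbb E\varrho(\Delta_{M_1}(z),\Delta_{M_2}(z))^2$. Call a measure on pairs *playable* if it is dominated by $\mathbb E_{(M,M')\sim q}[\nu_M\otimes\nu_{M'}]$ for some coupling $q$ of $p$ with itself.

**Step 1: information in playable measures.** We claim that

$$\int\iota\,dQ\lesssim I^*\quad\text{for every playable }Q.\tag{C.5}$$

Fix $\pi,\pi'$. Let $O_j$ be the law of an observation whose trajectories come from $\bar P^\pi\otimes\bar P^{\pi'}$ and whose label is generated by $r_{M_j}$. Its squared Hellinger distance from $M_j(\cdot\mid\pi,\pi')$ is at most

$$\mathsf h^2(\bar P^\pi,P_{M_j}^\pi)+\mathsf h^2(\bar P^{\pi'},P_{M_j}^{\pi'}).$$

By convexity and data processing, this has expectation at most $2I(\pi,\pi')$. Lemma E.1(a) and the triangle inequality give

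$$\int\iota\,d(\bar P^\pi\otimes\bar P^{\pi'})\le9\,\mathbb E\,\mathsf h^2(O_1,O_2)\lesssim I(\pi,\pi').$$

Averaging over $q$ proves (C.5).

**Step 2: decoupling the linearized error.** Let $Z$ be a measure on pairs that depends on $(M_1,M_2)$, and suppose that $\mathbb EZ$ is playable. We claim that, for $i\in\{1,2\}$,

$$\mathbb E\Big(\int\sigma'(\bar\Delta)(\Delta_{M_i}-\bar\Delta)^2\,dZ\Big)^{1/2}\lesssim B\sqrt{d_R}\,J.\tag{C.6}$$

Let $Q$ be the measure $\sigma'(\bar\Delta)\,\mathbb EZ$, and let

$$v(M)=\mathbb E_{M'\sim p}\int(\Delta_M-\Delta_{M'})^2\,dQ+1/T.$$

By Jensen's inequality and the definition of leverage, $(\Delta_M(z)-\bar\Delta(z))^2\le\ell_Q(z)v(M)$. By Lemma E.1(d) and (C.5), $\mathbb Ev(M_i)\lesssim B^2J^2$. By Cauchy–Schwarz, the left side of (C.6) is at most $(\int\ell_Q\,dQ)^{1/2}(\mathbb Ev(M_i))^{1/2}$. This proves the claim.

**Step 3: types.** Partition the trajectories into levels $\mathcal T_k=\{\tau:\lfloor\bar r(\tau)\rfloor=k\}$ for $0\le k\le B$. A *type* is a pair $\alpha=(k,l)$ with $1\le l\le\lceil\log_2T\rceil$. Put $t_\alpha=2^{-l}$, and write $M\in\alpha$ if $t_\alpha<\nu_M(\mathcal T_k)\le2t_\alpha$.

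Let $p_\alpha=p(\{M:M\in\alpha\})$, and ignore types with $p_\alpha=0$. There are $n\lesssim B\log T$ types. The *reference law* of type $\alpha=(k,l)$ is

$$A_\alpha=\mathbb E\big[\nu_{M_1}(\cdot\mid\mathcal T_k)\ \big|\ M_1\in\alpha\big].$$

For two types $\alpha,\alpha'$, the measure $\min\{p_\alpha,p_{\alpha'}\}\,p(\cdot\mid\alpha)\otimes p(\cdot\mid\alpha')$ has both marginals at most $p$. Adding the normalized product of the two deficits completes it to a coupling. Hence

$$Q_{\alpha\alpha'}=\min\{p_\alpha,p_{\alpha'}\}\,t_\alpha t_{\alpha'}\,A_\alpha\otimes A_{\alpha'}\quad\text{is playable.}\tag{C.7}$$

**Step 4: discarding trajectories.** For $j\in\{1,2\}$, let $\tilde\nu_j$ be the restriction of $\nu_{M_j}$ to the following trajectories. We keep $\tau\in\mathcal T_k$ if $M_j\in\alpha$ for some type $\alpha=(k,l)$ and

$$\mathbb E_{\tilde\tau\sim A_\alpha}|f_{M_i}(\tau)-f_{M_i}(\tilde\tau)|\le1/2\quad\text{for both }i=1,2.\tag{C.8}$$

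The levels at which $M_j$ has no type have total mass at most $(B+1)/T\le2BJ$.

Next fix $\alpha=(k,l)$ and $i$, and let

$$Z=\mathbf 1[M_j\in\alpha]\,t_\alpha^2\ \nu_{M_j}(\cdot\mid\mathcal T_k)\otimes A_\alpha.$$

Within a level, $\sigma'(\bar\Delta)\ge\sigma'(1)$. By the Markov and Cauchy–Schwarz inequalities, the mass lost through (C.8) for this $\alpha$ and $i$ is

$$\lesssim\Big(\int\sigma'(\bar\Delta)(\Delta_{M_i}-\bar\Delta)^2\,dZ\Big)^{1/2}.$$

Since $\mathbb EZ=Q_{\alpha\alpha}$ is playable, (C.6) applies. Summing over $\alpha$ and $i$ gives

$$\mathbb E(1-|\tilde\nu_j|)\lesssim nB\sqrt{d_R}\,J+BJ.\tag{C.9}$$

**Step 5: the retained pairs.** Fix $i,j,j'\in\{1,2\}$, and let

$$S_{\alpha\alpha'}=\int\varrho(\Delta_{M_i},\bar\Delta)^2\,d(A_\alpha\otimes A_{\alpha'}).$$

Consider a pair $z$ in the support of $\tilde\nu_j\otimes\tilde\nu_{j'}$, whose trajectories were kept with types $\alpha$ and $\alpha'$. Draw $\tilde z\sim A_\alpha\otimes A_{\alpha'}$. The levels agree, so $|\bar\Delta(z)-\bar\Delta(\tilde z)|\le2$. By (C.8) and Markov's inequality, with probability at least $1/4$ the values of $\Delta_{M_i}-\bar\Delta$ at $z$ and $\tilde z$ also differ by at most $2$. Averaging Lemma E.1(c) over this event gives

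$$\varrho(\Delta_{M_i}(z),\bar\Delta(z))^2\lesssim\sigma'(\bar\Delta(z))\big(\Delta_{M_i}(z)-\bar\Delta(z)\big)^2+S_{\alpha\alpha'}.$$

It follows that $\int\varrho(\Delta_{M_i},\bar\Delta)^2\,d(\tilde\nu_j\otimes\tilde\nu_{j'})\lesssim F_1+F_2$, where

$$F_1=\int\sigma'(\bar\Delta)(\Delta_{M_i}-\bar\Delta)^2\,d(\nu_{M_j}\otimes\nu_{M_{j'}}),\qquad F_2=\sum_{\alpha,\alpha'}\mathbf 1[M_j\in\alpha,\ M_{j'}\in\alpha']\,t_\alpha t_{\alpha'}S_{\alpha\alpha'}.$$

The law of $(M_j,M_{j'})$ is a coupling, so (C.6) gives $\mathbb E\sqrt{F_1}\lesssim B\sqrt{d_R}\,J$.

To bound $F_2$, let $\Xi=\sum_\alpha(\mathbf 1[M_1\in\alpha]+\mathbf 1[M_2\in\alpha])/p_\alpha$, so that $\mathbb E\Xi=2n$. Each indicator in $F_2$ is at most $\Xi\min\{p_\alpha,p_{\alpha'}\}$. Hence

$$F_2\le\Xi\sum_{\alpha,\alpha'}\int\varrho(\Delta_{M_i},\bar\Delta)^2\,dQ_{\alpha\alpha'}.$$

By Lemma E.1(d), (C.5) and (C.7), the sum has expectation $\lesssim n^2BI^*$. Cauchy–Schwarz gives $\mathbb E\sqrt{F_2}\lesssim n^{3/2}\sqrt B\,J$.

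Finally, $\varrho(\Delta_{M_1},\Delta_{M_2})\le\varrho(\Delta_{M_1},\bar\Delta)+\varrho(\Delta_{M_2},\bar\Delta)$. Summing over $i,j,j'$, adding (C.9) and using $n\lesssim B\log T$ proves the lemma. ∎

## Appendix D: Bounds for Specific Classes

### D.1 Proof of Proposition 5.1

**Rewards.** In the linear case, let $\psi(z)$ be the difference of the features and $\Sigma=\int\psi\psi^\top dQ$. On the support of $Q$ we have $\ell_Q\le\psi^\top\Sigma^\dagger\psi$, whose integral is at most $k$.

In the eluder case we may assume $|Q|=1$, by placing the missing mass on a pair $(\tau,\tau)$. Let $\mathcal F=\{\Delta_r-\Delta_{r'}\}$. We use the counting bound of Russo and Van Roy (2013, proof of Proposition 3). It states that if $f_t\in\mathcal F$ and $\sum_{s<t}f_t(z_s)^2\le b$ for all $t$, then for each $y\ge T^{-1/2}$ at most $O(k(1+b/y^2))$ indices satisfy $|f_t(z_t)|>y$.

For $a\ge T^{-1/2}$, let $w_a(z)=\sup\{|f(z)|:f\in\mathcal F,\ \int f^2dQ\le a^2\}$. Apply the counting bound to longer and longer sequences whose empirical distributions converge to $Q$. This gives $Q(w_a>y)\lesssim ka^2/y^2$ for $y\ge a$. Since $w_a\le2B$, we obtain $\int w_a^2\,dQ\lesssim ka^2\log(BT)$.

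The claim follows from $\ell_Q\le\sum_a4w_a^2/a^2$, where $a$ ranges over the $O(\log(BT))$ values $2^jT^{-1/2}\le4B$ with $j\ge0$.

**Transitions.** Condition on $P'$. Let $\omega_h^\pi$ be the law of $(s_h,a_h)$ under $P'^\pi$, and let $\bar\omega_h=\mathbb E\omega_h^\pi$. Let $c_h(s,a)$ be the Hellinger distance between $P_h(\cdot\mid s,a)$ and $P'_h(\cdot\mid s,a)$. Coupling step by step gives $\mathrm{TV}(P^\pi,P'^\pi)\le\sum_{h,s,a}\omega_h^\pi c_h$. By Cauchy–Schwarz,

$$\big(\mathbb E\,\mathrm{TV}(P^\pi,P'^\pi)\big)^2\le\Big(\sum_{h,s,a}\frac{\mathbb E(\omega_h^\pi)^2}{\bar\omega_h}\Big)\Big(\sum_{h,s,a}\bar\omega_h\,\mathbb Ec_h^2\Big).$$

The first factor is at most $HC_{\rm cov}$. For each $h$, the triangle inequality and data processing give $\sum_{s,a}\omega_h^{\pi''}c_h^2\le4\mathsf h^2(P^{\pi''},P'^{\pi''})$. So the second factor is at most $4H\,\mathbb E\,\mathsf h^2(P^{\pi''},P'^{\pi''})$. Averaging over $P'$ with Jensen's inequality gives $d_P\le4H^2C_{\rm cov}$.

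**Tabular class.** The returns are linear in $HSA$ features, and $C_{\rm cov}\le SA$. To build a cover, let $a=1/(4HST)$. Round the rewards down to multiples of $a$. Round the transition probabilities up to multiples of $a$ and renormalize. The probability of any observation decreases by a factor of at most $(1+Sa)^{2H}e^{2Ha}\le e^{1/T}$. Counting the grid points gives the bound on $\log N$. ∎

### D.2 Proof of Proposition 5.4

Let $X$ be the return, fix $u$, and put $F=\sigma(u-X)$. Since $\sigma'=\sigma(1-\sigma)$,

$$W(u)(1-W(u))=W'(u)+\mathrm{Var}\,F.\tag{D.1}$$

If $X$ is a function of independent coordinates, let $F^{(i)}$ be the value of $F$ after coordinate $i$ is resampled. The Efron–Stein inequality and $0\le F\le1$ give

$$\mathrm{Var}\,F\le\tfrac12\sum_i\mathbb E(F-F^{(i)})^2\le\tfrac12\sum_i\mathbb E|F-F^{(i)}|.\tag{D.2}$$

**Bounded influence.** By (A.2), each expectation on the right of (D.2) is at most $e^{\Lambda/2}W'(u)$. The claim follows from (D.1).

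**Random termination.** For $u<0$, (A.3) gives $W(u)\le2W'(u)$. For $u\ge0$, the event $X>u$ means that the running sum of rewards exceeds $u$ at some first step. Given the history up to that step, $X\in(u,u+1]$ with probability at least $\theta$. Hence $W'(u)\ge\theta\sigma'(1)\mathbb P(X>u)$. By (A.3), $1-W(u)\le(2+6/\theta)W'(u)$.

**Smoothed transitions.** Take independent trajectories $\tau,\tau'$, and splice the first $h$ steps of $\tau$ to the remaining steps of $\tau'$. The law of the spliced trajectory is at most $1/\theta$ times the true law. Indeed, only one factor in its probability changes: a transition probability, which is at least $\theta$, is replaced by a marginal probability.

The splices at $h$ and $h+1$ have returns within $1$ of each other. Summing (A.2) over $h$ gives

$$\mathrm{Var}\,F\le\tfrac12\mathbb E|F(\tau)-F(\tau')|\le HW'(u)/\theta.$$

**Mixing.** Let $m=4t_{\rm mix}$. We first derive a minorization, adapting the argument of Aldous and Diaconis (1987) for separation distance.

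Consider the states $s,z,y$ at steps $h$, $h+m/2$ and $h+m\le H$. Let $p$ and $p'$ be the marginal laws of $z$ and $y$. Total variation contraction coefficients are submultiplicative, so each half of the interval has coefficient at most $1/16$. Hence $\mathrm{TV}(\mathbb P(z\in\cdot\mid s),p)\le1/16$.

Put $b(y)=\mathrm{TV}(\mathbb P(z\in\cdot\mid y),p)$. Its mean under $p'$ is the total variation between the joint law of $(z,y)$ and $p\otimes p'$, which is also at most $1/16$. By Bayes' rule and Cauchy–Schwarz,

$$\frac{\mathbb P(y\mid s)}{p'(y)}=\sum_z\frac{\mathbb P(z\mid s)\mathbb P(z\mid y)}{p(z)}\ge\Big(\sum_z\sqrt{\mathbb P(z\mid s)\mathbb P(z\mid y)}\Big)^2\ge\Big(\frac{15}{16}-b(y)\Big)_+^2.$$

The right side does not depend on $s$. By Jensen's inequality, its mean under $p'$ is at least $(7/8)^2>2/3$. So each $m$-step kernel is a mixture that gives weight $2/3$ to a law independent of the starting state. Extend the chain beyond step $H$ by one absorbing state with zero reward. The same decomposition then holds for all later blocks.

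Now generate the chain in blocks of length $m$ by splitting (Nummelin, 1978). Block $i$ has an independent coin $c_i\sim\mathrm{Ber}(2/3)$ and an independent random seed. If $c_i=1$, the last state of the block is a function of the seed alone. If $c_i=0$, it also depends on the last state of the previous block. The interior of the block is drawn from its conditional law given these two states, using an independent part of the seed.

We apply (D.2), treating each coin and its seed as one coordinate. At most $H$ coordinates affect $X$. Fix $i$, and let $E_k$ be the event that $c_{i+1}=\dots=c_{i+k}=0$ and $c_{i+k+1}=1$.

On $E_k$, for $0\le j\le k$, let $X_j$ be the return after the last $j$ of these zeros are switched to ones. Let $X_j'$ be the same quantity with coordinate $i$ resampled. The sequence

$$X_0,\ X_1,\ \dots,\ X_k,\ X_k',\ \dots,\ X_0'$$

connects the original return to the resampled one. Each step changes a single coordinate that is followed by a coin equal to one. It therefore changes at most two blocks, and changes the return by at most $2m$. By (A.2),

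$$|F-F^{(i)}|\le e^m\sum_{j=0}^k\big[\sigma'(u-X_j)+\sigma'(u-X'_j)\big]\quad\text{on }E_k.$$

Switching $j$ zeros maps $E_k$ injectively into $E_{k-j}$ and multiplies probabilities by $2^j$. Hence

$$\sum_{j\ge0}\sum_{k\ge j}\mathbb E\big[\mathbf 1_{E_k}\sigma'(u-X_j)\big]\le\sum_{j\ge0}2^{-j}W'(u)=2W'(u),$$

and the same holds for $X'_j$. Thus $\mathbb E|F-F^{(i)}|\le4e^mW'(u)$. By (D.1) and (D.2), $\chi_0(\mu)\le1+2He^m$. ∎

## Appendix E: Auxiliary Lemmas

**Lemma E.1.**

(a) The function $\varrho$ is a metric. It satisfies $\varrho(a,b)\le\min\{4,|a-b|/2\}$ and $\varrho(a+c,b+c)\le e^{|c|/2}\varrho(a,b)$. Also $\varrho(a,b)\le3\,\mathsf h(\mathrm{Ber}(\sigma(a)),\mathrm{Ber}(\sigma(b)))$.

(b) If $a,b\in[-B,B]$ and $v$ lies between them, then $\sqrt{\sigma'(v)}\,|a-b|\le2B\varrho(a,b)$.

(c) If $|a-a'|\le2$ and $|y-y'|\le2$, then $\varrho(a,a+y)^2\lesssim\sigma'(a)y^2+\varrho(a',a'+y')^2$.

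(d) If $Y,Y'$ are i.i.d. in $[-B,B]$ with mean $\bar Y$, then

$$\sigma'(\bar Y)\,\mathrm{Var}\,Y\le2B^2\,\mathbb E\varrho(Y,Y')^2,\qquad\mathbb E\varrho(Y,\bar Y)^2\le18B\,\mathbb E\varrho(Y,Y')^2.$$

*Proof.* (a) The function $\sqrt{\sigma'}$ is at most $1/2$, has integral less than $4$, and has a $1/2$-Lipschitz logarithm. This gives the first two bounds. For the last, the point $(\sqrt{\sigma(v)},\sqrt{\sigma(-v)})$ moves along a quarter of the unit circle at speed $\sqrt{\sigma'(v)}/2$. So $\varrho/2$ is an arc length and $\mathsf h$ is its chord. On a quarter circle their ratio is less than $3/2$.

(b) A segment of length $L\le2B$ with endpoint $v$ contributes at least

$$\sqrt{\sigma'(v)}\int_0^Le^{-s/2}\,ds\ge\frac{\sqrt{\sigma'(v)}\,L}{1+L/2}\ge\frac{\sqrt{\sigma'(v)}\,L}{2B}$$

to $\varrho(a,b)$. Add the contributions of the two sides of $v$.

(c) Write $\varrho(a,a+y)=|y|\int_0^1\sqrt{\sigma'(a+sy)}\,ds$. If $|y|\le4$, this is at most $e^2\sqrt{\sigma'(a)}\,|y|$. If $|y|>4$, then $|y|\le2|y'|$, and the points $a+sy$ and $a'+sy'$ are within $4$ of each other. So $\varrho(a,a+y)\le2e^2\varrho(a',a'+y')$.

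(d) Let $\Psi$ be an antiderivative of $\sqrt{\sigma'}$. By (b),

$$\mathrm{Cov}(Y,\Psi(Y))=\mathbb E\big[|Y-\bar Y|\,\varrho(Y,\bar Y)\big]\ge\sqrt{\sigma'(\bar Y)}\,\mathrm{Var}\,Y/(2B).$$

The first claim follows from Cauchy–Schwarz and $\mathrm{Var}\,\Psi(Y)=\frac12\mathbb E\varrho(Y,Y')^2$.

For the second claim, (A.4) and (b) give $\mathrm{kl}(a,b)\le2B\varrho(a,b)^2$ on $[-B,B]^2$. The function $\mathrm{kl}(a,\cdot)$ is convex, so (a) gives

$$\mathbb E\varrho(Y,\bar Y)^2\le9\,\mathbb E\,\mathrm{kl}(Y,\bar Y)\le9\,\mathbb E\,\mathrm{kl}(Y,Y')\le18B\,\mathbb E\varrho(Y,Y')^2.\qquad∎$$
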